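\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Din}{D_{\rm in}}
\newcommand{\Dout}{D_{\rm out}}
\newcommand{\Dhyb}{D_{\rm hyb}}
\newcommand{\Dol}{D_{\rm ol}}
\allowdisplaybreaks[4]

\begin{document}

\title{Universal Approximation Ratios for Joint Source--Channel ISAC under Squared-Error and Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of a source over an integrated sensing and communication (ISAC) channel whose state is correlated with the source. The system is memoryless, its alphabets are finite, and the source and channel blocklengths are equal. Peng and Wu bounded the least source distortion $D^\star$ attainable under sensing and input-cost budgets, and left its characterization open. For squared error in any dimension and for Hamming distortion, we prove a new single-letter converse and compare it with their inner bound at the same budgets. If the echo reveals a sufficient statistic of the receiver's observation, the two bounds are within a factor of $4$ for every source and channel. For an arbitrary echo and squared error, they are within a logarithmic factor, and an encoder that ignores the echo achieves $D^\star(1+\ln(D_0/D^\star))$, where $D_0$ is the distortion attainable from the state alone. This guarantee is best possible at every value of $D^\star/D_0$, so it determines the largest reduction in squared error that an echo can bring. Under Hamming distortion it holds with an additional factor of $2$. The earlier converse can be loose by an unbounded factor. The method also determines, within a factor of $4$ in squared error, the capacity--distortion tradeoff of every finite channel with noncausal state information and output feedback.
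\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform both carries data and probes the environment. When the data are independent of a memoryless channel state, the tradeoff between these tasks has a single-letter description \cite{kobayashi,ahmadipour}.

Peng and Wu \cite{pengwu} considered a transmitter that must convey a source subject to a distortion constraint. They proved that separate source and channel coding is optimal if source and state are independent. For correlated pairs they gave an inner and an outer bound, which meet in one example with a noiseless forward link. The inner bound describes the source with the help of the echo, so sensing can assist compression. Their work does not say how far this scheme can be from the optimum, or how large the assistance can be.

The obstacle is an old one. A correlated source is also noncausal information about the channel, and the receiver must estimate it. Problems of this kind have been solved for additive Gaussian channels \cite{sutivong}, for list reconstruction \cite{ksc}, and for reconstructions that the encoder can reproduce without feedback \cite{steinberg}. Their causal versions are solved as well \cite{ckm,bross,li}. The general noncausal problem is left open, even with output feedback, in \cite{bross} and \cite[Sec.~III-C]{li}. The approximate solutions known to us concern additive Gaussian models \cite{grover,tian}. On the source-coding side, Zamir \cite{zamir} showed that under squared error, giving the side information to the encoder saves at most half a bit per dimension. That bound grows with the dimension and does not compare distortions at equal rates.

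We therefore ask: 1) \textit{Is a single-letter scheme close to optimal for every source and channel?} 2) \textit{By how much can the echo reduce the source distortion?} We treat finite alphabets and distortions that are squared Euclidean distances, a class that includes Hamming distortion. The contributions are the following.
\begin{itemize}
\item We prove a single-letter converse that holds for every echo. If the echo reveals a sufficient statistic of the receiver's observation, the inner bound of \cite{pengwu} is within a factor of $4$ (about $6$~dB) of this converse. If it does so only on an independent event of probability $\theta$, known to both terminals, the factor for squared error is $4+\ln(1/\theta)$.
\item For squared error and an arbitrary echo, we show that an encoder that ignores the echo loses at most a factor $1+\ln(D_0/D^\star)$. Here $D^\star$ is the optimal distortion and $D_0$ is the distortion attainable from the state alone. The factor is sharp for every value of $D^\star/D_0$.
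\item For the noncausal problem of \cite{bross,li} with output feedback and squared error, we determine the capacity--distortion function within a factor of $4$ in distortion. We also determine exactly the least distortion compatible with the full Gel'fand--Pinsker rate, when that rate is positive.
\end{itemize}
None of these factors depends on the alphabet sizes or the dimension, and no budget is relaxed. An example shows that the converse of \cite{pengwu} admits no such constant.

The converse applies the Gel'fand--Pinsker argument \cite{gp}, which tolerates feedback \cite{merhav}, after giving the receiver an artificial Gaussian observation of the source. Artificial observations of this kind go back to Ozarow \cite{ozarow}. We then convert this observation into a description that the encoder can afford. The conversion uses the I-MMSE identity \cite{gsv} and a form of the Bhattacharyya bound on mutual information \cite{haussler,kt}.

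\emph{Paper organization and notations:} Sections~\ref{sec:model} and~\ref{sec:bench} describe the model and the known bounds. Section~\ref{sec:main} states the results, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs. Information is measured in nats. We write $U_i^n=(U_i,\dots,U_n)$, $y^+=\max\{y,0\}$, and $\mmse(F|O)=\E\|F-\E[F|O]\|^2$.

\section{System Model}
\label{sec:model}
The model is Case~2 of \cite{pengwu}. The pairs $(U_i,S_i)$ are i.i.d.\ with law $P_{US}$. A memoryless channel $P_{YZ|XS}$ produces an output $Y_i$ and an echo $Z_i$. All five variables take finitely many values. We write
\[
O_i:=(Y_i,S_i)
\]
for the receiver's observation. A length-$n$ code consists of encoding maps $X_i=x_i(U^n,Z^{i-1})$, a decoder $\hat U^n(O^n)$, and a state estimator $\hat S^n(U^n,X^n,Z^n)$. It is \emph{open-loop} if $X^n$ depends on $U^n$ only. An open-loop code may still use the echo to estimate the state.

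\begin{Definition}
Let $d_u$ be a source distortion, $d_s$ a bounded sensing distortion with a finite reconstruction alphabet, and $b$ an input cost. A triple $(D_u,D_s,B)$ is achievable if, for some sequence of codes, the time averages of $\E d_u(U_i,\hat U_i)$, $\E d_s(S_i,\hat S_i)$ and $\E b(X_i)$ have limits superior at most $D_u$, $D_s$ and $B$, respectively.
\end{Definition}

Fix feasible budgets $(D_s,B)$. Let $D^\star$ be the infimum of the achievable $D_u$, and let $\Dol$ be the same infimum over open-loop codes. Put
\[
D_0:=\min_{\psi}\E\, d_u(U,\psi(S)).
\]
We assume $D_0>0$, since otherwise no communication is needed.

Throughout, $F:=f(U)$ for an arbitrary map $f:\mathcal U\to\mathbb R^p$, and $d_u$ has one of two forms.
\begin{itemize}
\item \textbf{Squared error:} $d_u(u,\hat u)=\|f(u)-\hat u\|^2$ with $\hat u\in\mathbb R^p$. In this case set $\kappa=1$.
\item \textbf{Negative type:} $d_u(u,\hat u)=\|f(u)-f(\hat u)\|^2$ with $\hat u\in\mathcal U$. In this case set $\kappa=2$.
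\end{itemize}
Hamming distortion is of negative type: take $f(u)=e_u/\sqrt2$, where the $e_u$ are orthonormal. So are the $\ell_1$ distance and the powers $\|u-\hat u\|^\alpha$, $0<\alpha\le2$, on any finite set of vectors \cite{schoenberg}.

One of our results needs a condition on the echo.

\begin{Definition}
\label{def:reveal}
Let $0<\theta\le1$. The echo is $\theta$-revealing if there are functions $T$ and $E\in\{0,1\}$ of $O$ such that, under $P_{US}P_{X|U}P_{YZ|XS}$ for every $P_{X|U}$:
\begin{enumerate}
\item $(U,X)-T-O$ is a Markov chain;
\item $\Pr[E=1|T]=\theta$;
\item $(U,X,Z)$ determines $E$, and also determines $T$ when $E=1$.
\end{enumerate}
A $1$-revealing echo is called revealing.
\end{Definition}

Any echo that contains $(Y,S)$ is revealing. A revealing echo need not make sensing trivial, because $T$ may omit part of the state. The example in \cite[Sec.~V]{pengwu} is of this kind. A feedback link for $T$ that works with probability $\theta$, independently of everything else, is $\theta$-revealing if both terminals know when it works.

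\section{Single-Letter Benchmarks}
\label{sec:bench}
We use the following results of \cite{pengwu}.

\subsection{Sensing Cost and Inner Bound}
Define
\[
c(u,x):=\sum_z\min_{\hat s}\sum_s P_{S|U}(s|u)P_{Z|XS}(z|x,s)d_s(s,\hat s).
\]
By \cite[Lemma~1]{pengwu}, the least sensing distortion attainable with a given encoder is $n^{-1}\sum_i\E c(U_i,X_i)$. Call a finite-alphabet $P_{AX|U}$ \emph{admissible} if $\E c(U,X)\le D_s$ and $\E b(X)\le B$. Under $P_{US}P_{AX|U}P_{YZ|XS}$, put
\begin{equation}
G(A):=I(A;O)-I(A;U).
\end{equation}
Let $\mathcal K$ be the set of pairs $(r,D)$ that satisfy
\begin{subequations}
\label{eq:K}
\begin{align}
r&\ge I(U,X,Z;V|A,O)-G(A),\label{eq:Kr}\\
D&\ge\E\, d_u\bigl(U,\phi(A,V,O)\bigr)
\end{align}
\end{subequations}
for some admissible $P_{AX|U}$, finite-alphabet $P_{V|UAXZ}$, and map $\phi$. Let $\mathcal K_{\rm hyb}$ be the subset obtained when $V$ is generated from $(U,A)$ alone. Define
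\begin{align*}
\Din&:=\inf\{D:(0,D)\in\mathcal K\},\\
\Dhyb&:=\inf\{D:(0,D)\in\mathcal K_{\rm hyb}\}.
\end{align*}
Theorem~3 of \cite{pengwu} states that $(D,D_s,B)$ is achievable whenever $(0,D)\in\mathcal K$. It applies to squared error because $\phi$ takes finitely many values.

If $V$ is generated from $(U,A)$, the construction in \cite[App.~E]{pengwu} can be run with the echo replaced by a constant in the encoder. The pair $(U^n,X^n)$ remains typical, so both budgets are still met. This is an open-loop scheme, equivalent to hybrid coding \cite{minero} with auxiliary $(A,V)$. Since constant $A$ and $V$ are allowed,
\begin{equation}
D^\star\le\Din\le\Dhyb\le D_0,\qquad D^\star\le\Dol\le\Dhyb.
\label{eq:order}
\end{equation}

\subsection{Outer Bound}
By \cite[Theorem~4]{pengwu}, $D^\star\ge D_{\rm PW}$. Here $D_{\rm PW}$ is the least distortion of an estimate from $(\overline V,O)$, over all $P_{X|U}$ that meet the budgets and all $P_{\overline V|UXZ}$ with
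\begin{equation}
\begin{aligned}
I(U;\overline V|Y,S)&\le I(X;Y|U,S),\\
I(U,Z;\overline V|Y,S)&\le I(X;Y,Z|U,S).
\end{aligned}
\label{eq:pw}
\end{equation}

\section{Main Results}
\label{sec:main}

\subsection{A Converse from a Gaussian Observation}
For $t\ge0$, let $W_t:=\sqrt t\,F+N$, where $N\sim\mathcal N(0,I_p)$ is independent of all other variables. Define
\begin{align}
J(t)&:=\min_{P_{AX|U}\text{ admissible}}\bigl\{I(F;W_t|A,O)-G(A)\bigr\},\label{eq:J}\\
\Dout&:=\sup_{t>0}\frac{2J(t)}{t}.\label{eq:Dout}
\end{align}
The minimum is attained with $|\mathcal A|\le|\mathcal U||\mathcal X|$; see Appendix~\ref{app:converse}. Since $J(t)\ge-\ln|\mathcal O|$, we have $\Dout\ge0$.

\begin{theorem}[Converse]
\label{thm:converse}
For every system of Section~\ref{sec:model}, with either form of distortion and any echo, $D^\star\ge\Dout$.
\end{theorem}

\begin{proof}
If a code has distortion $D$, then $n$ observations of the form $W_t$ give its receiver at most $ntD/2$ nats of new information. We single-letterize this information with $A_i=(U_{i+1}^n,O^{i-1},W^{i-1})$. Appendix~\ref{app:converse} gives the details.
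\end{proof}

The bound \eqref{eq:pw} credits the channel with the rate $I(X;Y|U,S)$, as if the receiver knew the source. In contrast, \eqref{eq:J} contains the same rate $G(A)$ as the inner bound. This is what allows the two to be compared on every channel.

\subsection{Revealing Echoes: A Constant Factor}

\begin{theorem}[Constant-factor characterization]
\label{thm:constant}
For every system of Section~\ref{sec:model} with a $\theta$-revealing echo,
\begin{equation}
\Dout\le D^\star\le\Din\le\Bigl(4+\kappa\ln\frac1\theta\Bigr)\Dout.
\end{equation}
In particular, $\Din\le4D^\star$ if the echo is revealing.
\end{theorem}

\begin{proof}
When $E=1$, the encoder knows the receiver's posterior given $(A,O)$. It can then use a description whose rate plus $\lambda$ times its distortion is at most $I(F;W_{8\lambda}|A,O)$. When $E=0$, it uses a quantized Gaussian observation. Comparing the result with \eqref{eq:J} for every $\lambda>0$ gives the claim. See Appendix~\ref{app:ach}.
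\end{proof}

\subsection{Arbitrary Echoes: The Largest Gain from Sensing}
For $0<D\le D_0$ let
\[
\Phi(D):=D\Bigl(1+\ln\frac{D_0}{D}\Bigr),
\]
and let $\Phi(0):=0$. This function is continuous and strictly increasing on $[0,D_0]$.

\begin{theorem}[Arbitrary echo]
\label{thm:log}
For every system of Section~\ref{sec:model},
\begin{equation}
\Dout\le D^\star\le\Din\le\Dhyb\le\kappa\,\Phi(\Dout).
\end{equation}
In particular, under squared error,
\begin{equation}
\Dol\le D^\star\Bigl(1+\ln\frac{D_0}{D^\star}\Bigr).
\label{eq:gain}
\end{equation}
\end{theorem}

\begin{proof}
Describing the source by $W_v$ gives a point of $\mathcal K_{\rm hyb}$ for each $v\ge0$. By the I-MMSE identity, the distortion of this point is proportional to the derivative of its rate. Appendix~\ref{app:ach} integrates the resulting differential inequality.
\end{proof}

If $\Dout=D_0e^{-g}$, Theorem~\ref{thm:log} places $\ln(D_0/D^\star)$ between $g-\ln(\kappa(1+g))$ and $g$. Thus $\Dout$ gives the exact distortion exponent along any family of systems with $g\to\infty$, even if the alphabets grow.

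\begin{theorem}[Sharpness]
\label{thm:sharp}
For every $x\in(0,1)$ there is a sequence of systems with a binary source, squared error, inactive budgets and $Z=(Y,S)$, along which
\[
\frac{\Dout}{D_0}\to x,\quad\frac{D^\star}{D_0}\to x,\quad\frac{\Dol}{D_0}\to x\Bigl(1+\ln\frac1x\Bigr).
\]
\end{theorem}

\begin{proof}
The source indicates a rare event. When the event occurs, the receiver's log-odds against it are approximately exponentially distributed. With the echo, the encoder describes only the occurrences that are cheap to describe. Without it, the memoryless property of the exponential law prevents any such selection. See Appendix~\ref{app:sharp}.
\end{proof}

Hence \eqref{eq:gain} is the exact worst-case relation between open-loop and closed-loop squared error. Removing the echo from these systems leaves $\Dout$ unchanged and raises $D^\star$ to $\Dol$. So no constant can bound $\Din/\Dout$ without some condition on the echo.

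\subsection{Message Transmission with State Estimation at the Receiver}
\label{sec:message}
The method also applies to the finite-alphabet noncausal model of \cite{li}, which for $U=S$ is that of \cite{bross}. The pairs $(U_i,S_i)$ are again i.i.d., but the receiver now sees only the output $O_i$ of a memoryless channel $P_{O|XS}$. The encoder has an independent uniform message $M$ of rate $R$ and sends $X_i=x_i(M,U^n,O^{i-1})$. The receiver must decode $M$ with vanishing error probability and estimate $g(S_i)\in\mathbb R^p$ with mean squared error at most $D$. There are no further budgets.

Let $C(D)$ be the supremum of the achievable rates. By \cite[Theorem~1]{li},
\begin{equation}
C(D)\ge C_{\rm in}(D):=\max\bigl\{G(A)-I(U;V|A,O)\bigr\},
\label{eq:li}
\end{equation}
where the maximum is over $P_{AX|U}$ and $P_{V|UAO}$ with $\mmse(g(S)|A,V,O)\le D$. By the same theorem, the rates given by a constant $V$ are achievable without feedback.

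\begin{theorem}
\label{thm:message}
In the model of this subsection, the following hold.
\begin{enumerate}
\item Every achievable pair $(R,D)$ satisfies $R\le C_{\rm in}(4D)$.
\item Suppose that $C_{\rm GP}:=\max_{P_{AX|U}}G(A)>0$. Then $C(D)=C_{\rm GP}$ if and only if
\[
D\ge\min_{P_{AX|U}:\,G(A)=C_{\rm GP}}\mmse\bigl(g(S)|A,O\bigr).
\]
The same criterion holds without feedback.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:message}.
\end{proof}

\section{Numerical Example}
\label{sec:example}
We exhibit systems with a revealing echo and Hamming distortion for which
\begin{equation}
D_{\rm PW}\le\frac1{k+2},\qquad\Dout\ge\frac1{16},
\label{eq:example}
\end{equation}
where $k\ge1$ is arbitrary. Thus Theorem~\ref{thm:constant} fails, with any constant, if $\Dout$ is replaced by $D_{\rm PW}$.

Let $U$ be uniform on $\mathbb F_2^{k+2}$ and let $S=(S',\Gamma,K)$. Here $S'$ is $U$ erased to $*$ with probability $1/2$, $\Gamma$ is a uniform binary $k\times(k+2)$ matrix, and $K$ is a fair bit. The source, the erasure event, $\Gamma$ and $K$ are independent. The input is $X=(X',X'')\in\mathbb F_2^{k+2}\times\mathbb F_2^k$, and
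\[
Y=\begin{cases}X''+\Gamma X',&S'=*,\\0,&\text{otherwise.}\end{cases}
\]
The echo contains $T=(Y,S',\Gamma)$. It also contains $K$ if $S'\in\{*,X'\}$. The sensing distortion is the Hamming distortion on $K$, and $b\equiv0$. The echo is revealing and $c(u,x)=\frac14\mathbf 1\{x'\ne u\}$. We take $D_s=0$, so that admissible inputs have $X'=U$.

To bound $D_{\rm PW}$, let $X''$ be uniform and independent of $U$. Let $\overline V$ be $U$ erased independently with probability $2/(k+2)$. Then $Z=(Y,S)$, and all four quantities in \eqref{eq:pw} equal $\frac k2\ln2$. An error requires both erasures, which gives the first part of \eqref{eq:example}.

To bound $\Dout$, we may take $X$ to be a function of $(U,A)$ in \eqref{eq:J}; see Appendix~\ref{app:converse}. Then
\[
G(A)=I(U,X;O)-H(U)+H(U|A,O),
\]
so the objective in \eqref{eq:J} equals
\begin{equation}
H(U)-I(U,X;O)-H(U|A,O,W_t).
\label{eq:exobj}
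\end{equation}
We have $I(U,X;O)\le I(U;S)+H(Y|S)\le(k+1)\ln2$. The first two terms of \eqref{eq:exobj} therefore contribute at least $\ln2$.

For a prior supported on $\nu$ points, Lemma~\ref{lem:sample} in Appendix~\ref{app:ach} and Gibbs' inequality give
\begin{align*}
H(U|W_t)&\le H(U|U')-\tfrac t8\Pr[U\ne U']\\
&\le\ln\bigl(1+(\nu-1)e^{-t/8}\bigr).
\end{align*}
Apply this to the posterior given $(A,O)$. If $S'\ne*$, then $\nu=1$. If $S'=*$, each $u'\ne U$ is consistent with $(A,O)$ with probability at most $2^{-k}$, because $\Gamma(u'-U)$ is uniform. Hence $\E[\nu-1|S'=*]\le4$, and Jensen's inequality yields
\[
H(U|A,O,W_t)\le\tfrac12\ln(1+4e^{-t/8}).
\]
At $t=16\ln2$ we obtain $J(t)\ge\frac12\ln2$, which proves the second part of \eqref{eq:example}.

For comparison, suppose that $D_s=1/4$. The choices $X'=0$, $A=X''$ uniform, and $V=\overline V$ in \eqref{eq:K} then achieve distortion $1/(k+2)$. Exact sensing thus raises the optimal distortion from at most $1/(k+2)$ to at least $1/16$. The bound \eqref{eq:pw} does not detect this tradeoff.

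\section{Conclusion}
\label{sec:conclusion}
For finite systems with squared-error or negative-type distortion, a single-letter expression determines the optimal source distortion within a factor of $4$ when the echo is revealing, and within a logarithmic factor for any echo. Under squared error, \eqref{eq:gain} gives the exact worst-case cost of ignoring the echo. We have not determined the exact distortion region. We also do not know the best constant in $\Din\le4D^\star$, or whether $\Din/D^\star$ is bounded for arbitrary echoes.

\appendices

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

\subsection{A Block Inequality}
The next lemma includes a message for use in Appendix~\ref{app:message}.

\begin{lemma}
\label{lem:block}
Let $M,U^n,O^n,F^n$ take finitely many values, with $F_i\in\mathbb R^p$ and with $M,U_1,\dots,U_n$ independent. Let $W_i=\sqrt t\,F_i+N_i$, where the $N_i$ are i.i.d.\ $\mathcal N(0,I_p)$ and independent of these variables. Put
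\[
A_i=(M,U_{i+1}^n,O^{i-1},W^{i-1}).
\]
Then, for every estimate $\hat F^n(O^n)$,
\begin{multline}
\sum_{i=1}^n\bigl[I(F_i;W_i|A_i,O_i)-I(A_i;O_i)+I(A_i;U_i)\bigr]\\
+I(M;O^n)\le\frac t2\sum_{i=1}^n\E\|F_i-\hat F_i\|^2.
\label{eq:block}
\end{multline}
\end{lemma}

\begin{proof}
Write $\tilde O_i=(O_i,W_i)$. Let $h$ denote entropy relative to counting measure on discrete components and Lebesgue measure on the others. All entropies below are finite. The Csisz\'ar sum identity \cite{elgamal} and the independence assumption give
\begin{align*}
\sum_iI(U_{i+1}^n;\tilde O_i|M,\tilde O^{i-1})
&=\sum_iI(\tilde O^{i-1};U_i|M,U_{i+1}^n)\\
&=\sum_iI(A_i;U_i).
\end{align*}
The left side equals $h(\tilde O^n|M)-\sum_ih(\tilde O_i|A_i)$. Therefore
\begin{multline*}
\sum_i\bigl[H(O_i|A_i)+h(W_i|A_i,O_i)+I(A_i;U_i)\bigr]\\
=H(O^n|M)+h(W^n|M,O^n).
\end{multline*}
Subtract $nh(N_1)$ from both sides. Since $N_i$ is independent of $(A_i,O_i,F_i)$, the differential entropies become $I(F_i;W_i|A_i,O_i)$ and $I(F^n;W^n|M,O^n)$. Next,
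\[
H(O^n|M)\le\sum_iH(O_i)-I(M;O^n).
\]
Hence the left side of \eqref{eq:block} is at most $I(F^n;W^n|M,O^n)$.

Mutual information is at most the average divergence from any reference output law. Given $(M,O^n)$, take the reference law $\mathcal N(\sqrt t\,\hat F^n,I)$. The divergence of $\mathcal N(\sqrt t\,F^n,I)$ from it is $\frac t2\sum_i\|F_i-\hat F_i\|^2$, which proves \eqref{eq:block}.
\end{proof}

\subsection{Reductions of the Auxiliary Variable}
Suppose that $A-(U,X)-O$ is a Markov chain, where $A$ may be continuous. The objective in \eqref{eq:J} equals
\[
H(U)-H(O)+\E\,\gamma(P_{UX|A}),
\]
where $\gamma(\pi)=I_\pi(F;W_t|O)+H_\pi(O)-H_\pi(U)$ is a continuous function of the pmf $\pi$ of $(U,X)$. The support lemma \cite[App.~C]{elgamal} gives an auxiliary with at most $|\mathcal U||\mathcal X|$ values that preserves $P_{UX}$ and the objective. The minimum in \eqref{eq:J} is therefore attained.

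With a larger finite alphabet, we may also take $X$ to be a function of $(U,A)$. Write $X=x(U,A,A')$, where $A'$ is finite and independent of $(U,S,A)$, and replace $A$ by $(A,A')$. This leaves $I(A;U)$ unchanged and does not decrease $I(A;O)$. It does not increase $I(F;W_t|A,O)=h(W_t|A,O)-h(N)$.

\subsection{Single-Letterization}
Fix $t>0$ and a code. Apply Lemma~\ref{lem:block} with constant $M$ and $F_i=f(U_i)$. Take $\hat F_i=\hat U_i$ for squared error and $\hat F_i=f(\hat U_i)$ for negative type. In both cases $\|F_i-\hat F_i\|^2=d_u(U_i,\hat U_i)$.

The pair $(A_i,X_i)$ is a function of $(U^n,O^{i-1},Z^{i-1},N^{i-1})$. Given these variables, $(S_i,Y_i,Z_i)$ has the pmf
\[
P_{S|U}(s|U_i)P_{YZ|XS}(y,z|X_i,s).
\]
Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $A=(Q,A_Q)$ and $(U,X,O,Z)=(U_Q,X_Q,O_Q,Z_Q)$. These variables have a law of the form $P_{US}P_{AX|U}P_{YZ|XS}$. Moreover, $I(A;U)=I(A;U|Q)$ and $I(A;O)\ge I(A;O|Q)$. Hence \eqref{eq:block} gives
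\[
I(F;W_t|A,O)-G(A)\le\frac t{2n}\sum_i\E d_u(U_i,\hat U_i).
\]
Here $\E b(X)$ is the input cost of the code, and $\E c(U,X)$ is at most its sensing distortion.

Reduce $A$ to $|\mathcal U||\mathcal X|$ values. Along a code sequence achieving $(D_u,D_s,B)$, the resulting pmfs have a convergent subsequence. Its limit is admissible, and continuity gives $J(t)\le tD_u/2$. This holds for every $t>0$, so $D_u\ge\Dout$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:constant} and~\ref{thm:log}}
\label{app:ach}
By Theorem~\ref{thm:converse} and \eqref{eq:order}, only the last inequality of each chain remains to be proved.

\subsection{A Lagrangian Criterion}

\begin{lemma}
\label{lem:dual}
The sets $\mathcal K$ and $\mathcal K_{\rm hyb}$ are closed and convex. Let $\mathcal K'$ be either of them and let $\beta\ge0$. If
\[
\inf_{(r,D)\in\mathcal K'}(r+\lambda D)\le\lambda\beta\quad\text{for all }\lambda>0,
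\]
then $(0,\beta)\in\mathcal K'$.
\end{lemma}

\begin{proof}
Include in $A$ a time-sharing variable that is independent of $U$. The costs, the distortion, $I(A;U)$ and the description rate are averaged, while $I(A;O)$ is at least its average. This proves convexity.

For closedness, we bound the alphabets. For each value $a$, Carath\'eodory's theorem selects and reweights boundedly many values of $V$ so as to preserve $P_{UXZ|A=a}$, $H(U,X,Z|V,O,A=a)$ and the conditional distortion. Reweighting preserves the restriction that defines $\mathcal K_{\rm hyb}$. Next, the right side of \eqref{eq:Kr} is $H(U)-H(O)$ plus the average over $a$ of
\[
H(O|A=a)-H(U|A=a)+I(U,X,Z;V|O,A=a).
\]
Boundedly many values of $A$ preserve this average, $P_{UX}$ and the distortion. Under squared error, $\phi$ may be restricted to the convex hull of $f(\mathcal U)$. Thus $\mathcal K'$ is the sum of a compact set and the nonnegative quadrant, and is closed.

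Suppose that $(0,\beta)\notin\mathcal K'$. Strict separation gives $\alpha_1,\alpha_2\ge0$ with
\[
\inf_{\mathcal K'}(\alpha_1r+\alpha_2D)>\alpha_2\beta.
\]
Both coordinates are bounded below on $\mathcal K'$, so this inequality survives a small increase of $\alpha_1$ and $\alpha_2$. We may therefore assume that both are positive. Then $\lambda=\alpha_2/\alpha_1$ contradicts the hypothesis.
\end{proof}

\subsection{A Description That Uses the Posterior}
The next lemma is a test-channel form of the Bhattacharyya bound of \cite{haussler} and \cite[Eq.~(12)]{kt}.

\begin{lemma}
\label{lem:sample}
Let $U$ have any pmf on a finite set and let $W=\sqrt t f(U)+N$. Given $W$, draw $U'$ from $P_{U|W}$ independently of $U$. Then
\[
I(U;U')+\frac t8\E\|f(U)-f(U')\|^2\le I(U;W).
\]
\end{lemma}

\begin{proof}
Let $q_u$ be the density of $W$ given $U=u$, and let $q_{uu'}$ be its density given $(U,U')=(u,u')$. The law of $(U,U',W)$ is symmetric in $U$ and $U'$. This symmetry and the Markov chain $U-W-U'$ give
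\begin{align*}
I(U;W)-I(U;U')&=I(U;W|U')\\
&=\E\ln\frac{q_{UU'}(W)}{q_{U'}(W)}\\
&=\E\ln\frac{q_{UU'}(W)}{\sqrt{q_U(W)q_{U'}(W)}}.
\end{align*}
The function $\sqrt{q_uq_{u'}}$ is a probability density multiplied by $\exp(-\frac t8\|f(u)-f(u')\|^2)$. The claim follows from the nonnegativity of divergence.
\end{proof}

\subsection{Descriptions That Do Not Use the Posterior}
Fix $\lambda>0$ and an admissible $P_{AX|U}$. For $v\ge0$ put
\begin{align*}
\varphi(v)&:=I(F;W_v|A,O)-G(A),\\
m(v)&:=\mmse(F|A,O,W_v).
\end{align*}
Let $V$ be a finite quantization of $W_v$. By data processing,
\[
I(U,X,Z;V|A,O)\le I(F;W_v|A,O).
\]
Along nested finite partitions that generate the Borel sets, martingale convergence gives $\mmse(F|A,O,V)\to m(v)$.

Some map $\phi$ has distortion at most $\kappa\mmse(F|A,O,V)$. For squared error, take the conditional mean. For negative type, a sample from $P_{U|AOV}$ has distortion exactly $2\mmse(F|A,O,V)$, and the best deterministic estimate does no worse. Consequently,
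\begin{equation}
\bigl(\varphi(v),\kappa m(v)\bigr)\in\mathcal K_{\rm hyb}\quad\text{for all }v\ge0.
\label{eq:curve}
\end{equation}

Put $\mu:=2\kappa\lambda$ and
\[
\ell:=\inf_{v\ge0}\{\varphi(v)+\kappa\lambda m(v)\}.
\]
The vector I-MMSE identity \cite{gsv}, applied for each value of $(A,O)$, states that $\varphi'(v)=m(v)/2$. Hence $\varphi+\mu\varphi'\ge\ell$, so $e^{v/\mu}(\varphi(v)-\ell)$ is nondecreasing. For $0\le v\le t$, this gives
\begin{equation}
\varphi(t)-\ell\ge e^{-(t-v)/\mu}\bigl(\varphi(v)-\ell\bigr).
\label{eq:ode}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:log}}
Fix $\tau>0$. Given $\lambda>0$, set $t=\mu\tau$ and choose $P_{AX|U}$ attaining $J(t)$. By \eqref{eq:Dout}, $\varphi(t)\le\kappa\lambda\tau\Dout$. Also,
\[
\ell-\varphi(0)\le\kappa\lambda m(0)\le\kappa\lambda\mmse(F|S)\le\kappa\lambda D_0.
\]
Combining \eqref{eq:curve} with \eqref{eq:ode} at $v=0$ gives
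\[
\inf_{\mathcal K_{\rm hyb}}(r+\lambda D)\le\ell\le\lambda\kappa\bigl(\tau\Dout+e^{-\tau}D_0\bigr).
\]
This holds for every $\lambda>0$. Lemma~\ref{lem:dual} then yields
\[
\Dhyb\le\kappa\bigl(\tau\Dout+e^{-\tau}D_0\bigr).
\]
Since $0\le\Dout\le D_0$, the infimum of the right side over $\tau>0$ is $\kappa\Phi(\Dout)$. Finally, \eqref{eq:gain} follows from \eqref{eq:order} and the monotonicity of $\Phi$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:constant}}
Given $\lambda>0$, set $t=8\lambda+\mu\ln(1/\theta)$ and choose $P_{AX|U}$ attaining $J(t)$. Definition~\ref{def:reveal} implies that $(U,A,X)-T-O$ is a Markov chain. Thus $P_{U|AO}=P_{U|AT}$, and $E$ is independent of $(U,A,T)$.

Fix $v\ge0$ and generate $V$ as follows.
\begin{itemize}
\item If $E=1$, pass $U$ through the channel $P_{U'|U}$ of Lemma~\ref{lem:sample}, constructed for the prior $P_{U|AT}$ and the parameter $8\lambda$. Set $V=U'$. Reconstruct $f(U')$ for squared error and $U'$ for negative type.
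\item If $E=0$, let $V$ be a quantization of $W_v$, and reconstruct as in the derivation of \eqref{eq:curve}.
\end{itemize}
By the third condition of Definition~\ref{def:reveal}, this is a valid $P_{V|UAXZ}$. Given $(A,O)$, the law of $V$ depends on $(U,X,Z)$ only through $U$. The description rate is therefore $I(U;V|A,T,E)$.

Conditionally on $E=1$, Lemma~\ref{lem:sample} bounds the description rate plus $\lambda$ times the distortion by $I(F;W_{8\lambda}|A,O)$. Conditionally on $E=0$, the bound is $I(F;W_v|A,O)+\kappa\lambda m(v)$ in the limit of fine quantization. Average over $E$, subtract $G(A)$, and take the infimum over $v$ to obtain
\[
\inf_{\mathcal K}(r+\lambda D)\le\theta\varphi(8\lambda)+(1-\theta)\ell.
\]
Our choice of $t$ gives $e^{-(t-8\lambda)/\mu}=\theta$. By \eqref{eq:ode} at $v=8\lambda$, the right side is therefore at most
\[
\varphi(t)=J(t)\le\frac t2\Dout=\lambda\Bigl(4+\kappa\ln\frac1\theta\Bigr)\Dout.
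\]
Lemma~\ref{lem:dual} completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\subsection{Source and State}
Let $a=\ln(1/x)$, let $L$ be a positive integer, and let $\xi$ be exponential with mean one. Asymptotic notation refers to $L\to\infty$. Take $U\in\{0,1\}$ and $f(u)=u$. Given $U=1$, let
\[
S=\lfloor L\min\{\xi,L\}\rfloor.
\]
Complete the joint pmf by setting $P_{US}(0,j)=e^jP_{US}(1,j)$. Normalization determines $\pi:=\Pr[U=1]$. We write $\E_1$ and $\Pr_1$ for conditioning on $U=1$.

Let $V$ be any finite variable such that $V-U-S$ is a Markov chain. On $\{U=1\}$, define
\[
\Lambda:=\ln\frac{P_{V|U}(V|0)}{P_{V|U}(V|1)}\in[-\infty,\infty).
\]
Given $U=1$, we may take $\Lambda$ independent of $\xi$. The posterior log-odds in favor of $U=0$ are $S+\Lambda$. Summing over the values of $(V,S)$ gives
\begin{align}
H(U|V,S)&=\pi\,\E_1\eta(S+\Lambda),\label{eq:Hrep}\\
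\mmse(U|V,S)&=\pi\,\E_1\sigma(S+\Lambda),\label{eq:Mrep}
\end{align}
where
\[
\eta(y)=\ln(1+e^y)+e^y\ln(1+e^{-y}),\quad\sigma(y)=\frac1{1+e^{-y}}.
\]
Both functions vanish at $-\infty$, and $y^+\le\eta(y)\le y^++2$. Taking $V$ constant shows that $D_0=\pi(1+o(1))$.

\subsection{An Entropy--Distortion Inequality}
For every $z\in[-\infty,\infty)$, the exponential law satisfies
\[
\E(L\xi+z)^+=z^++L\Pr[L\xi+z>0].
\]
Moreover, $S\le L\xi$ and $\E_1\Lambda^+\le\E_1e^\Lambda\le1$. Hence \eqref{eq:Hrep} gives
\[
H(U|V,S)\le\pi\bigl(L\Pr\nolimits_1[L\xi+\Lambda>0]+3\bigr).
\]
If $\xi\le L$ and $L\xi+\Lambda>\sqrt L+1$, then $\sigma(S+\Lambda)\ge1-e^{-\sqrt L}$. The density of $L\xi$ is at most $1/L$. Therefore
\[
\Pr\nolimits_1[L\xi+\Lambda>0]\le\E_1\sigma(S+\Lambda)+\delta_L,
\]
where $\delta_L=e^{-\sqrt L}+e^{-L}+(\sqrt L+1)/L$. With \eqref{eq:Mrep}, we obtain
\begin{equation}
H(U|V,S)\le L\mmse(U|V,S)+\pi(L\delta_L+3)
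\label{eq:HM}
\end{equation}
for every such $V$.

\subsection{Closed-Loop and Open-Loop Distortions}
Put $V^\circ=U\mathbf 1\{S<aL\}$ and $C=H(V^\circ|S)\le\ln2$. Let the forward channel be a binary erasure channel of capacity $C$ that does not depend on $S$. Take $Z=(Y,S)$, $b\equiv0$ and $D_s=\max d_s$.

In \eqref{eq:K}, choose $A=X$ uniform and independent of $U$, and $V=V^\circ$. The description rate and $G(A)$ both equal $C$. The estimate $\hat U=V^\circ$ gives
\begin{equation}
D^\star\le\pi\Pr\nolimits_1[S\ge aL]\le\pi e^{-a}.
\label{eq:closed}
\end{equation}
By dominated convergence,
\begin{align*}
H(U|S)-C&=\pi\,\E_1\bigl[\eta(S)\mathbf 1\{S\ge aL\}\bigr]\\
&=\pi L\bigl((1+a)e^{-a}+o(1)\bigr).
\end{align*}

Now take any open-loop code and put $V_i=(Y^n,S^{i-1},S_{i+1}^n)$. Then $V_i-U_i-S_i$ is a Markov chain, and $I(U^n;Y^n|S^n)\le nC$. Thus
\[
\frac1n\sum_iH(U_i|V_i,S_i)\ge\frac1nH(U^n|Y^n,S^n)\ge H(U|S)-C.
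\]
The estimate $\hat U_i$ is a function of $(V_i,S_i)$. Applying \eqref{eq:HM} to each $V_i$ yields
\begin{equation}
\Dol\ge\pi\bigl((1+a)e^{-a}-o(1)\bigr).
\label{eq:open}
\end{equation}

By \eqref{eq:closed}, $\limsup D^\star/D_0\le x$. By \eqref{eq:open},
\[
\liminf\Dol/D_0\ge x\bigl(1+\ln(1/x)\bigr).
\]
Theorem~\ref{thm:log} and \eqref{eq:order} give $\Dol\le\Phi(\Dout)\le\Phi(D^\star)$. Since $y\mapsto y(1+\ln(1/y))$ is continuous and strictly increasing on $[0,1]$, all three limits follow.\hfill$\square$

\section{Proof of Theorem~\ref{thm:message}}
\label{app:message}

\subsection{Converse Inequality}
Under $P_{US}P_{X|U}P_{O|XS}$, define
\begin{align*}
F&:=\E[g(S)|U,X,O],\\
e(u,x)&:=\E\bigl[\|g(S)-F\|^2\,\big|\,U=u,X=x\bigr].
\end{align*}
The function $e$ and the map $(U,X,O)\mapsto F$ do not depend on $P_{X|U}$. Let $F_i$ be the value of this map at time $i$.

The joint pmf induced by a code is
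\[
P_M(m)\prod_iP_{US}(u_i,s_i)P_{O|XS}\bigl(o_i|x_i(m,u^n,o^{i-1}),s_i\bigr).
\]
For fixed $(m,u^n,o^n)$, it factors over the $s_i$. Hence $\E[g(S_i)|M,U^n,O^n]=F_i$, and every estimate $\hat F_i(O^n)$ satisfies
\[
\E\|g(S_i)-\hat F_i\|^2=\E e(U_i,X_i)+\E\|F_i-\hat F_i\|^2.
\]

Suppose that $(R,D)$ is achievable. Fano's inequality gives $I(M;O^n)\ge nR-o(n)$. In Lemma~\ref{lem:block}, the pair $(A_i,X_i)$ is a function of $(M,U^n,O^{i-1},N^{i-1})$. Given these variables, $(S_i,O_i)$ has the pmf $P_{S|U}(s|U_i)P_{O|XS}(o|X_i,s)$. The time-sharing, support-lemma and limit steps of Appendix~\ref{app:converse} therefore apply unchanged. For every $t>0$, they give a $P_{AX|U}$ with $|\mathcal A|\le|\mathcal U||\mathcal X|$ and
\begin{equation}
R-G(A)+I(F;W_t|A,O)+\frac t2\E e(U,X)\le\frac t2D.
\label{eq:msg}
\end{equation}

\subsection{The Factor Four}
Take $t=8\lambda$ in \eqref{eq:msg}. As in Appendix~\ref{app:converse}, enlarge $A$ so that $X$ is a function of $(U,A)$. For each value of $(A,O)$, the vector $F$ is then a function of $U$. Applying Lemma~\ref{lem:sample} to each such value gives a $P_{V|UAO}$ and an estimate $\hat F(A,V,O)$ with
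\[
I(U;V|A,O)+\lambda\E\|F-\hat F\|^2\le I(F;W_{8\lambda}|A,O).
\]
Since $\E[g(S)|U,A,X,O,V]=F$, the distortion of this estimate is $D'=\E e(U,X)+\E\|F-\hat F\|^2$. Using $e\ge0$ in \eqref{eq:msg}, we obtain
\[
\bigl[R+I(U;V|A,O)-G(A)\bigr]+\lambda D'\le4\lambda D.
\]
Such a choice exists for every $\lambda>0$. The proof of Lemma~\ref{lem:dual} applies with the bracket in place of the right side of \eqref{eq:Kr}, and with $D'$ as the distortion. It gives a choice for which the bracket is nonpositive and $D'\le4D$. Hence $R\le C_{\rm in}(4D)$.

\subsection{The Full-Rate Point}
Letting $t\downarrow0$ in \eqref{eq:msg} shows that $C(D)\le C_{\rm GP}$. If the stated criterion holds, \eqref{eq:li} with constant $V$ gives equality, and needs no feedback.

Conversely, suppose that $C(D)=C_{\rm GP}$. By compactness, for each $t>0$ some auxiliary $A_t$ satisfies \eqref{eq:msg} with $R=C_{\rm GP}$. The three terms $C_{\rm GP}-G(A_t)$, $I(F;W_t|A_t,O)$ and $\frac t2\E e(U,X)$ are nonnegative. Hence $G(A_t)\to C_{\rm GP}$ as $t\downarrow0$.

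The I-MMSE identity and the monotonicity of the MMSE give
\[
I(F;W_t|A_t,O)\ge\frac t2\mmse(F|A_t,O,W_t).
\]
Consequently,
\[
\mmse(F|A_t,O,W_t)+\E e(U,X)\le D.
\]
The vector $F$ is bounded, and the law of $W_t$ given $F$ tends to that of $N$ in total variation, uniformly in $F$. Removing $W_t$ from the conditioning therefore changes the MMSE by a quantity that vanishes as $t\downarrow0$. A subsequential limit of the pmfs has $G(A)=C_{\rm GP}$ and
\[
\mmse\bigl(g(S)|A,O\bigr)=\mmse(F|A,O)+\E e(U,X)\le D.
\]
Codes without feedback are a special case, so the same necessary condition holds for them.\hfill$\square$

\end{document}
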